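# On the convergence rate of the projected gradient method with square summable stepsizes: sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normalized projected gradient method for a solvable convex problem in a Hilbert space, with exact gradients and exogenous stepsizes such that $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$. Alber, Iusem and Solodov showed that, along a subsequence, the error in the functional value is at most $1/s_k$, where $s_k=\alpha_0+\dots+\alpha_k$. For each concave modulus of continuity $\varphi$ of the gradient, we determine which rates, among those monotone in $s_k$ and not faster than $1/s_k$, hold for the whole sequence and for all such stepsizes. The error is always $o(1/s_k)$ if and only if $\varphi(t)=O(t\sqrt{\log(1/t)})$ as $t\to0$. If $\int_0^1t\varphi(t)^{-2}dt<\infty$, as happens for Hölder exponents below 1, then no rate in terms of $s_k$ holds for all such stepsizes, even in the plane. We obtain a second characterization for nonincreasing stepsizes. In infinite dimension the threshold for the rate $1/s_k$ then becomes $\varphi(t)=O(1/\sqrt{\log(1/t)})$. The corresponding example disproves an estimate for the whole sequence announced by those authors.

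*Keywords:* Convex optimization; Projected gradient method; Last iterate; Modulus of continuity; Convergence rate; Lower bounds

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $f:H\to\mathbb R$ a convex function. We assume throughout that the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C \tag{1}$$

has solutions, and we denote its optimal value by $f^*$. A sequence of positive stepsizes will be called *admissible* if

$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty. \tag{2}$$

Let $\{x^k\}$ be generated by the projected subgradient method with such stepsizes, and put

$$\beta_k=f(x^k)-f^*,\qquad s_k=\sum_{j=0}^k\alpha_j.$$

Alber, Iusem and Solodov [1, Theorem 2] proved that the indices $k$ with $\beta_k\le1/s_k$ form an infinite sequence $\ell_0<\ell_1<\cdots$. For the remaining indices they announced an estimate, without proof. It states that if exact gradients are used and $\nabla f$ has a modulus of continuity $\varphi$, then

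$$\beta_i\le\beta_{\ell_k+1}\le\beta_{\ell_k}+\alpha_{\ell_k}\varphi(\alpha_{\ell_k})\qquad(\ell_k<i<\ell_{k+1}). \tag{3}$$

For nonincreasing stepsizes, Eq. (3) would extend the rate $1/s_k$ to the whole sequence, whatever $\varphi$ is.

In this paper we find how much smoothness such an extension needs, and which rates remain when it fails. Let $\varphi$ be concave, and let $b(s)\ge1/s$ be a nonincreasing function tending to zero. We ask whether $\beta_k=o(b(s_k))$ for all problems with modulus $\varphi$, when gradients are exact. There are three main conclusions.

1. The answer is affirmative for all admissible stepsizes if and only if
$$\liminf_{s\to\infty}\int_{1/s}^{\sqrt{b(s)}}\frac{t\,dt}{\varphi(t)^2}>0. \tag{4}$$
Otherwise there is an unconstrained counterexample in $\mathbb R^2$. For instance, let $\varphi(t)=t\log^p(1/t)$ near $0$. If $0\le p\le1/2$, the whole sequence has the rate $o(1/s_k)$. If $p>1/2$, convergence can be arbitrarily slow in terms of $s_k$.

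2. In infinite dimension, the answer is affirmative for all nonincreasing admissible stepsizes if and only if
$$\limsup_{s\to\infty}\frac{\varphi(q(s)/s)}{q(s)}<\infty,\qquad\text{where } q(s)=\sqrt{\frac{s\,b(s)}{\log s}}. \tag{5}$$
In finite dimension no condition is needed for these stepsizes.

3. Estimate (3) is false, even for unconstrained problems and nonincreasing stepsizes.

Section 2 fixes the setting and reviews earlier work. Sections 3 and 4 deal with arbitrary and with nonincreasing stepsizes, respectively.

## 2. The algorithm and its relation to earlier results

A *modulus* is a continuous, concave and strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. We say that $f$ *has modulus* $\varphi$ if $f$ is differentiable and

$$\|\nabla f(x)-\nabla f(y)\|\le\varphi(\|x-y\|)\qquad\text{for all }x,y\in H.$$

The algorithm is that of [1] with exact gradients.

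*Initialization.* Take $x^0\in C$.

*Iterative step.* With $\eta_k=\max\{1,\|\nabla f(x^k)\|\}$ and $\lambda_k=\alpha_k/\eta_k$, set

$$x^{k+1}=P_C\big(x^k-\lambda_k\nabla f(x^k)\big). \tag{6}$$

Here $P_C$ is the orthogonal projection onto $C$. We omit the stopping test, because the sequence is constant once the gradient vanishes.

**Definition 1.** A *rate* is a nonincreasing function $b:[3,\infty)\to(0,\infty)$ such that $b(s)\ge1/s$ and $\lim_{s\to\infty}b(s)=0$. It is *guaranteed*, for a modulus $\varphi$ and a class of admissible stepsizes, if $\beta_k=o(b(s_k))$ for every $H$, every solvable problem (1) in which $f$ has modulus $\varphi$, every $x^0\in C$ and all stepsizes in the class.

The definition concerns a class of stepsizes. Our counterexamples construct the stepsizes together with $f$, and say nothing about a particular schedule such as $1/(k+1)$. In all of them $C=H$ and $\eta_k=1$, so they also apply to plain gradient descent.

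We turn to related results. If $\nabla f$ is Lipschitz continuous, then $\{\beta_k\}$ is eventually nonincreasing, since $\alpha_k\to0$. The bound $\sum\alpha_k\beta_k<\infty$ of [1] then gives $\beta_k=o(1/s_k)$. Estimates of this type appear in [2,3], and it is shown in [3] that no faster rate holds for convex gradient flows. For a modulus which is not Lipschitz, no stepsize is small enough to ensure descent, and this argument is not available.

Without descent, the last iterate can be estimated by comparing averages over final segments of the sequence. This idea is due to Shamir and Zhang [4], and was applied to the projected approximate subgradient method in [5]. Exact nonsmooth bounds are given in [6], and objectives with a smooth and a nonsmooth part are treated in [7]. Proposition 3 below is a version of this known estimate, and the sufficiency of (5) is a short application of it. For arbitrary admissible stepsizes the estimate is not enough. In its worst case form it contains a term depending only on the last stepsize, which need not be small in terms of $s_k$.

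For nonsmooth functions and standard stepsizes, the last iterate can lose a logarithmic factor [8]. Some loss occurs for every schedule fixed independently of the horizon [9]. The way the functional values are made to rise in Lemma 3 is adapted from [8]. We add a component which lets the example survive smoothing at the scale of a single step, and this is what yields the exact condition (5). For constant stepsizes, the logarithm is shown in [10] to disappear in fixed dimension. The finite dimensional statement in Theorem 2 is an analogue of that result, included to show that our second example must be infinite dimensional. Overshooting caused by long steps, for Lipschitz gradients and unbounded stepsizes, is discussed in [11].

The proof that (4) is sufficient compares (6) with a proximal sequence; see [12] for comparisons of this kind. It leads to a discrete inequality of Bihari's type [13]. The integrand in (4) also occurs in the uniqueness criterion of Watanabe and Yamada for stochastic differential equations [14]. To our knowledge, neither of the two characterizations has been obtained before, nor has the rate $o(1/s_k)$ for all admissible stepsizes under a modulus weaker than the Lipschitz one.

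## 3. Convergence rate analysis

We begin with a preliminary result on moduli. For $t,a,c>0$ define

$$L(t)=\frac{\varphi(t)}t,\qquad I(a,c)=\int_a^c\frac{t\,dt}{\varphi(t)^2}=\int_a^c\frac{dt}{tL(t)^2},$$

where the integral is oriented. By concavity $L$ is nonincreasing, so that $\varphi(Kt)\le K\varphi(t)$ for $K\ge1$.

**Proposition 1.**

(i) *For $r>0$ and $t\ge0$, $\min\{\varphi(r),L(r)t\}\le\varphi(t)\le\varphi(r)+L(r)t$.*

(ii) *For $\theta\ge1$, $I(a,\theta a)$ is nondecreasing in $a$, and*
$$\frac{\log\theta}{L(a)^2}\le I(a,\theta a)\le\frac{\log\theta}{L(\theta a)^2}.$$

(iii) *If $L(0+)=\infty$ and $K\ge1$, then $\lim_{a\to0}I(a,K\varphi(a))=0$.*

**Proof.** Item (i) follows from the monotonicity of $\varphi$ and $L$, considering $t\le r$ and $t\ge r$ separately. Item (ii) follows from $I(a,\theta a)=\int_1^\theta u^{-1}L(au)^{-2}du$.

For (iii), fix $M\ge1$. For small $a$ we have $a\le\varphi(a)/M$ and $L(K\varphi(a))\ge M$. Splitting the integral at $\varphi(a)/M$, we get

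$$0\le I(a,K\varphi(a))\le\frac1{2M^2}+\frac{\log(KM)}{M^2},$$

using $\varphi(t)\ge\varphi(a)$ on the first part and (ii) on the second. The bound tends to $0$ as $M\to\infty$. □

From now on $f$ has modulus $\varphi$ and the stepsizes are admissible. The next proposition is essentially contained in [1].

**Proposition 2.** *We have $\rho:=\sup_k\eta_k<\infty$, $\beta_{k+1}\le\beta_k+\rho\alpha_k$ for all $k$, and $\sum_k\alpha_k(\beta_k+\beta_{k+1})<\infty$.*

**Proof.** Convexity of $f$ and nonexpansiveness of $P_C$ give, for $z\in C$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k\big(f(x^k)-f(z)\big)+\lambda_k^2\|\nabla f(x^k)\|^2. \tag{7}$$

The last term is at most $\alpha_k^2$. Taking a solution as $z$, we see that $\{x^k\}$ is bounded and $\sum\lambda_k\beta_k<\infty$. Then $\{\nabla f(x^k)\}$ is bounded, so that $\rho<\infty$ and $\sum\alpha_k\beta_k<\infty$. Finally, $\beta_{k+1}-\beta_k\le\langle\nabla f(x^{k+1}),x^{k+1}-x^k\rangle\le\rho\alpha_k$, which also gives $\sum\alpha_k\beta_{k+1}<\infty$. □

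When estimating $\beta_n$ we use the following notation, which depends on $n$:

$$s=s_n,\qquad W=\{k:s/4\le s_k\le s/2\},\qquad T_k=\sum_{j=k}^{n-1}\lambda_j,$$

$$\gamma=\sum_{k:\,s_k\ge s/4}\alpha_k(\alpha_k+\beta_k+\beta_{k+1}).$$

As $n\to\infty$ we have $s\to\infty$ and $\gamma\to0$. We always take $n$ so large that $s\ge20$ and $\gamma\le1$. Then $\alpha_k\le1$ whenever $s_k\ge s/4$, and therefore

$$\sum_{k\in W}\alpha_k\ge\frac s4-1\ge\frac s5,\qquad T_l\ge\frac{s/2-1}{\rho}\ge\frac s{3\rho}\quad\text{if }l-1\in W. \tag{8}$$

We also put

$$d_k=\|x^{k+1}-x^k\|,\qquad\delta_k=\max\{0,\,2\lambda_kd_k\varphi(d_k)-d_k^2\},$$

and note that $\delta_k\le\lambda_k^2\varphi(d_k)^2$.

**Proposition 3.** *If $l-1\in W$, then $\min_{l<k\le n}\beta_k\le3\rho\gamma/s$ and*

$$\beta_n\le\frac{3\rho\gamma}s+\frac12\sum_{k=l}^{n-1}\frac{\delta_k}{T_k}. \tag{9}$$

**Proof.** Let $z\in C$. The gradient inequalities at $x^{k+1}$ and at $x^k$ give

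$$f(x^{k+1})-f(z)\le\langle\nabla f(x^k),x^{k+1}-z\rangle+d_k\varphi(d_k).$$

By the characterization of the projection, $\lambda_k\langle\nabla f(x^k),x^{k+1}-z\rangle\le\langle x^k-x^{k+1},x^{k+1}-z\rangle$. Hence

$$2\lambda_k\big(f(x^{k+1})-f(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2-d_k^2+2\lambda_kd_k\varphi(d_k). \tag{10}$$

Let $A_i=T_i^{-1}\sum_{k=i}^{n-1}\lambda_k\beta_{k+1}$. Then $A_{n-1}=\beta_n$, and $A_l\le3\rho\gamma/s$ by Eq. (8). This proves the first assertion. For $l<i<n$ we have

$$A_i-A_{i-1}=\frac{\lambda_{i-1}}{T_{i-1}}(A_i-\beta_i)\le\frac12\Big(\frac1{T_i}-\frac1{T_{i-1}}\Big)\sum_{k=i}^{n-1}\delta_k,$$

where the inequality comes from adding Eq. (10), with $z=x^i$, over $i\le k<n$. Summation over $i$ gives Eq. (9). □

Let $F$ be equal to $f$ on $C$ and to $+\infty$ elsewhere. The following two lemmas carry the proof of the upper bound. The first one says that, once the method is nearly stationary, it can make a long move again only at a cost in $\sum\alpha_k^2$, and that $I$ measures this cost.

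**Lemma 1.** *Assume that $\varphi(t)\ge t$ for all $t$, that $\alpha_k\le1$ for $k\ge l$, and that $\partial F(x^l)$ contains a vector of norm at most $\epsilon$, where $\epsilon>0$. If $a>0$ satisfies $I(\epsilon,a)\ge4\sum_{k\ge l}\alpha_k^2$, then $d_k\le3a$ for all $k\ge l$.*

**Proof.** Let $y^l=x^l$ and let $w^l$ be the given vector. For $k\ge l$, let $y^{k+1}$ minimize $F(y)+\|y-y^k\|^2/(2\lambda_k)$. The optimality condition can be written in the two forms

$$w^{k+1}:=\frac{y^k-y^{k+1}}{\lambda_k}\in\partial F(y^{k+1}),\qquad y^{k+1}=P_C\big(y^k-\lambda_k\nabla f(y^{k+1})\big).$$

Monotonicity of $\partial F$ gives $\langle w^k-w^{k+1},w^{k+1}\rangle\ge0$. Thus $\|w^k\|\le\epsilon$ for all $k\ge l$.

Put $Z_k=(\|x^k-y^k\|^2+\epsilon^2)^{1/2}$ and $D_k=\nabla f(x^k)-\nabla f(y^{k+1})$. Then $\|x^k-y^{k+1}\|\le2Z_k$, so that $\|D_k\|\le2\varphi(Z_k)$. We have

$$\begin{aligned}Z_{k+1}^2&\le\|x^k-y^k-\lambda_kD_k\|^2+\epsilon^2\\&=Z_k^2-2\lambda_k\langle D_k,x^k-y^{k+1}\rangle+2\lambda_k^2\langle D_k,w^{k+1}\rangle+\lambda_k^2\|D_k\|^2\\&\le Z_k^2+8\alpha_k^2\varphi(Z_k)^2,\end{aligned}$$

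using nonexpansiveness of $P_C$ in the first inequality, and monotonicity of $\nabla f$ together with $\epsilon\le Z_k\le\varphi(Z_k)$ in the second. If $Z_{k+1}\ge Z_k$, it follows that

$$I(Z_k,Z_{k+1})\le\frac{Z_{k+1}^2-Z_k^2}{2\varphi(Z_k)^2}\le4\alpha_k^2.$$

If $Z_{k+1}<Z_k$, the integral is negative. Since $Z_l=\epsilon$, we get $I(\epsilon,Z_k)\le I(\epsilon,a)$, that is, $Z_k\le a$, for all $k\ge l$. Therefore $d_k\le\|x^{k+1}-y^{k+1}\|+\|y^{k+1}-x^k\|\le3a$. □

The second lemma supplies a nearly stationary iterate.

**Lemma 2.** *Assume that $\varphi(t)\ge t$ for all $t$, and fix $K>0$. The following holds for all large $n$. If $r\ge s^{-3/4}$ and $L(r)^2\le K\log s$, then there exists $l$ with $l-1\in W$ such that $\partial F(x^l)$ contains a vector of norm at most $6\varphi(r)$.*

**Proof.** Since $\gamma\le1$, at most $16K\log s$ indices $k\in W$ satisfy $\alpha_kL(r)>1/4$. Remove them from $W$. By Eq. (8), what remains contains a set $U$ of consecutive indices with

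$$\tau:=\sum_{k\in U}\lambda_k\ge\frac{s/5-16K\log s}{\rho(1+16K\log s)}\ge s^{4/5},$$

provided that $n$ is large. Put $\kappa=\varphi(r)\ge s^{-3/4}$ and $G_k=d_k/\lambda_k$. By Proposition 1(i),

$$\varphi(d_k)\le\kappa+G_k/4\qquad(k\in U). \tag{11}$$

Suppose that $G_k>4\kappa$ for all $k\in U$. Then Eq. (10) with $z=x^k$, together with Eq. (11), gives

$$\beta_k-\beta_{k+1}\ge\lambda_kG_k\big(G_k-\varphi(d_k)\big)\ge8\kappa^2\lambda_k\qquad(k\in U).$$

Hence $\beta_k\ge8\kappa^2\sum_{j\in U,\,j\ge k}\lambda_j$ for $k\in U$, and

$$1\ge\gamma\ge\sum_{k\in U}\lambda_k\beta_k\ge4\kappa^2\tau^2\ge4s^{1/10},$$

which is absurd. So $G_k\le4\kappa$ for some $k\in U$. By Eq. (6),

$$\frac{x^k-x^{k+1}}{\lambda_k}+\nabla f(x^{k+1})-\nabla f(x^k)\in\partial F(x^{k+1}).$$

By Eq. (11), this vector has norm at most $6\kappa$. Take $l=k+1$. □

We can now prove the first main result.

**Theorem 1.** *Let $\varphi$ be a modulus and $b$ a rate.*

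(i) *If (4) holds, then $b$ is guaranteed for $\varphi$ and all admissible stepsizes.*

(ii) *If (4) fails, then there exist a convex function $f:\mathbb R^2\to\mathbb R$ with modulus $\varphi$ which attains its minimum, a point $x^0$ and admissible stepsizes such that, with $C=\mathbb R^2$, $\limsup_{k\to\infty}\beta_k/b(s_k)=\infty$.*

**Proof.** (i) We may enlarge $\varphi$ as long as (4) is preserved. If $L$ is bounded, add to $\varphi$ a modulus which equals $t\sqrt{\log(1/t)}$ near $0$. The new modulus satisfies $L(t)^2\le2\log(1/t)$ near $0$. Hence $I(1/s,s^{-1/2})\ge1/4$ for large $s$, and (4) still holds. We may thus assume that $L(0+)=\infty$. Adding $t$ to $\varphi(t)$ now multiplies it by at most $2$ near $0$, so we may also assume that $\varphi(t)\ge t$.

Write $b=b(s)$, and choose $c>0$ such that $I(1/s,\sqrt b)\ge2c$ for large $s$. Define $r\in(1/s,\sqrt b)$ by

$$I(1/s,r)=I(r,\sqrt b).$$

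Both sides are at least $c$. By Proposition 1(ii),

$$I(1/s,s^{-3/4})\le I(s^{-3/4},s^{-1/2})\le I(s^{-3/4},\sqrt b),$$

so that $r\ge s^{-3/4}$. For large $s$ we have $r\le1$, and the same proposition gives $c\le I(1/s,r)\le L(r)^{-2}\log s$. Lemma 2 therefore applies with $K=1/c$. Let $l$ be the index which it provides.

Put $\epsilon=6\varphi(r)$ and $a=\varphi^{-1}(\sqrt b)$. Both $r$ and $a$ tend to $0$ as $n\to\infty$. By Proposition 1(iii),

$$I(\epsilon,a)=I(r,\sqrt b)-I(r,6\varphi(r))-I(a,\varphi(a))\ge c-o(1).$$

This exceeds $4\gamma$ for large $n$. By Lemma 1, for $k\ge l$ we have $\varphi(d_k)\le3\sqrt b$, and hence $\delta_k\le9b\lambda_k^2$.

Consider the sum $\sum_{k=l}^{n-1}\lambda_k^2/T_k$. The terms with $T_k\le\sqrt\gamma$ contribute at most $\sqrt\gamma$, because $\lambda_k^2/T_k\le\lambda_k$. The other terms contribute at most $\gamma/\sqrt\gamma$. By Eq. (9),

$$\beta_n\le\frac{3\rho\gamma}s+9b\sqrt\gamma=o(b).$$

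(ii) The failure of (4) is unaffected when $\varphi$ is multiplied by a constant. It is therefore enough to construct $f$ with modulus $6\varphi$.

*Choice of parameters.* Let $S\to\infty$ along a sequence on which $I(1/S,\sqrt{b(S)})\to0$. Then $I(1/S,S^{-1/2})\to0$, and Proposition 1(ii) shows that $L(0+)=\infty$. Let $r=\varphi^{-1}(S^{-2})$. For each fixed $K\ge1$,

$$I\big(r,K\sqrt{b(S)}\big)=I(r,\varphi(r))+I(S^{-2},S^{-1})+I\big(S^{-1},\sqrt{b(S)}\big)+I\big(\sqrt{b(S)},K\sqrt{b(S)}\big)\to0.$$

Here the first term tends to $0$ by Proposition 1(iii). By Proposition 1(ii), the second is at most $2I(S^{-1},S^{-1/2})$ and the fourth tends to $0$. Note also that $r\le S^{-2}$ for large $S$, while $\sqrt{b(S)}\ge S^{-1/2}$.

Consequently we can choose $S_1,S_2,\dots$ with $S_{j+1}\ge2S_j$ such that the numbers

$$c_j=2^{-j},\qquad g_j=S_j^{-2},\qquad r_j=\varphi^{-1}(g_j),\qquad R_j=j\sqrt{b(S_j)}$$

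satisfy

$$2r_j<R_j\le\frac{c_j}{100},\qquad\varphi(2R_j)\le\frac12,\qquad I(r_j,4R_j)\le2^{-j}. \tag{12}$$

In particular $S_j\ge R_j^{-2}\ge4/c_j$. Put $c_0=1$.

*The function.* Let $h$ be the convex function with $h(0)=0$ whose derivative is continuous and is

- zero on $(-\infty,0]$,
- equal to $g_j$ on $[c_j+r_j,c_{j-1}]$ for $j\ge1$, and to $g_1$ on $[1,\infty)$,
- affine on each interval $[c_j,c_j+r_j]$, where it rises from $g_{j+1}$ to $g_j$.

Define

$$f(u,v)=h(u+v)+\int_0^{|v|}\varphi(t)\,dt.$$

Then $f$ is convex, $f\ge0=f(0,0)$, and

$$\partial_uf=h'(u+v),\qquad\partial_vf=h'(u+v)+\operatorname{sign}(v)\,\varphi(|v|).$$

Consider the increase of $h'$ over an interval of length $t$. The affine pieces with $r_j\le t$ contribute at most the largest corresponding $g_j$, which is at most $\varphi(t)$. Those with $r_j>t$ have slope at most $L(r_j)\le L(t)$, so they also contribute at most $\varphi(t)$. Thus $h'$ increases by at most $2\varphi(t)$, and the same is true of $\operatorname{sign}(v)\varphi(|v|)$. Gradients of $f$ at points a distance $t$ apart therefore differ by at most $2\sqrt2\,\varphi(\sqrt2t)+2\varphi(t)\le6\varphi(t)$.

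All iterates below satisfy $|v|\le2R_j$ for some $j$. Their gradients have norm at most $\sqrt2g_1+1/2<1$, so that $\eta_k=1$.

*The stepsizes.* We define them in stages. Stage $j$ starts at a point with

$$v=-r_j,\qquad\tfrac32c_j\le u+v\le c_{j-1}. \tag{13}$$

For $j=1$ take $x^0=(1+r_1,-r_1)$. Each stage has two parts.

In the first part $v=-r_j$ and $\nabla f=(g_j,0)$. Take equal steps which bring $u+v$ exactly to $c_j+r_j$, and use so many of them that their squares add up to at most $2^{-j}$. Their sum is at least $c_j/(4g_j)\ge S_j$. Then take one step of size $r_j/g_j=1/L(r_j)$. It leads to the point $(c_j+r_j,-r_j)$.

In the second part, as long as $|v|<R_j$, choose the stepsize which replaces $v$ by $-2v$. When $|v|$ first lies in $[R_j,2R_j)$, choose the stepsize which replaces $v$ by $-r_{j+1}$, and end the stage.

We check inductively that these stepsizes are positive and small. A positive step does not increase $u$. So each step of the second part starts at a point with $u\le c_j+r_j$ and $r_j\le|v|<2R_j$. At such a point $u+v\le c_{j-1}$, and hence

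$$0\le h'(u+v)\le g_j\le\varphi(|v|).$$

If $v<0$, then in addition $u+v\le c_j$, so that $h'(u+v)\le g_{j+1}\le\varphi(|v|)/2$. For either sign of $v$, it follows that $\partial_vf$ has the sign of $v$ and $|\partial_vf|\ge\varphi(|v|)/2$. The required stepsize is thus positive and at most $6/L(|v|)$, and it decreases $u$ by at most $6|v|$.

The successive values of $|v|$ are $r_j,2r_j,4r_j,\dots$, and they add up to less than $4R_j$. Proposition 1(ii) gives $L(t)^{-2}\le I(t,2t)/\log2$. Hence the squares of all stepsizes of stage $j$ add up to at most

$$2^{-j}+\frac{37}{\log2}\,I(r_j,4R_j)\le55\cdot2^{-j}. \tag{14}$$

Next we verify Eq. (13) for $j+1$. In the second part $u$ decreases by at most $24R_j$. At the end of the stage, therefore, $u+v\ge c_j-24R_j\ge\frac32c_{j+1}$.

For the upper bound, consider the step taken from $v=2r_j$, which is a doubling step by Eq. (12). If $u>c_j$ before this step, then $h'(u+v)=g_j$, and the step decreases $u$ by

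$$\frac{6r_jg_j}{\varphi(2r_j)+g_j}\ge2r_j.$$

In any case $u\le c_j$ after this step. Thus $u+v\le c_j$ at the end of the stage, and the construction can continue.

*Conclusion.* The stepsizes are admissible, by Eq. (14) and because those of stage $j$ add up to at least $S_j$. Let $x^k$ be the iterate of stage $j$ with $|v|\ge R_j$. Then $s_k\ge S_j$ and

$$\beta_k\ge\int_0^{R_j}\varphi(t)\,dt\ge\frac{\varphi(1)}2R_j^2\ge\frac{\varphi(1)}2\,j^2\,b(s_k),$$

using $\varphi(t)\ge\varphi(1)t$ on $[0,1]$ in the second inequality and monotonicity of $b$ in the third. □

**Corollary 1.** *Consider a modulus $\varphi$ and the class of all admissible stepsizes.*

(i) *The rate $1/s$ is guaranteed if and only if $\varphi(t)=O(t\sqrt{\log(1/t)})$ as $t\to0$.*

(ii) *Some rate is guaranteed if and only if $\int_0^1t\varphi(t)^{-2}dt=\infty$.*

**Proof.** Item (i) follows from Theorem 1 and the inequalities

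$$\frac{\log s}{2L(1/s)^2}\le I(1/s,s^{-1/2})\le\frac{\log s}{2L(s^{-1/2})^2}.$$

If the integral in (ii) is finite, then (4) fails for every rate. If it is infinite, define $b_0$ by $I(\sqrt{b_0(s)},1)=\frac12I(1/s,1)$. Then $\max\{b_0(s),1/s\}$ is a rate which satisfies (4). □

There are moduli strictly between the two thresholds. Let $\varphi(t)=t\sqrt{\log(1/t)\log\log(1/t)}$ near $0$. For large $s$ the integral in (4) equals

$$\log\frac{\log\log s}{\log\log(1/\sqrt{b(s)})}.$$

Thus $\exp(-(\log s)^\theta)$ is guaranteed for every $\theta\in(0,1)$, while no negative power of $s$ is.

## 4. Nonincreasing stepsizes

The example of Theorem 1(ii) uses groups of long steps after many short ones. For nonincreasing stepsizes we need instead a smooth function whose values rise under a constant stepsize.

We use the following standard facts on Moreau envelopes [15, Chapters 12 and 16]. Let $Q$ be a finite convex function on a Euclidean space. Then

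$$\Psi(z)=\min_p\{Q(p)+2\|z-p\|^2\} \tag{15}$$

is convex and has a $4$-Lipschitz gradient. Every $z$ can be written as $p+g/4$ with $g\in\partial Q(p)$. For any such representation, $\nabla\Psi(z)=g$ and $\Psi(z)\ge Q(p)$.

**Lemma 3.** *For each integer $J\ge1$ there exist a Euclidean space $E$, a convex function $\Psi:E\to[0,\infty)$ with $\Psi(0)=0$, a vector $g_0\in E$ and an integer $N\in[4^J,2\cdot4^J]$ such that:*

(i) *$\|\nabla\Psi\|\le2$ and $\nabla\Psi$ is $4$-Lipschitz;*

(ii) *$\nabla\Psi(tg_0)=g_0$ for all $t\ge1/4$;*

(iii) *the sequence $z_0=g_0/4$, $z_{k+1}=z_k-\nabla\Psi(z_k)$ satisfies $\Psi(z_N)\ge J/16$.*

**Proof.** Put $\tau_i=4^{J-i}$ for $0\le i\le J$, and $N=\sum_i\tau_i-1$. Divide $\{0,\dots,N\}$ into consecutive groups of sizes $\tau_0,\dots,\tau_J$. Let $\pi(k)$ be the number of the group containing $k$, and put $\nu_k=\pi(k)/16$.

The symmetric matrix with diagonal entries $1$ and off-diagonal entries $-2^{-|i-l|-1}$ is strictly diagonally dominant. It is therefore the Gram matrix of unit vectors $\omega_0,\dots,\omega_J$. The vectors $h_i=\omega_i/\sqrt{8\tau_i}$ satisfy $\|h_i\|^2\le1/8$ and

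$$\tau_i\langle h_i,h_l\rangle=\begin{cases}-1/16,&i<l,\\ 1/8,&i=l,\\ -4^{\,l-i}/16,&i>l.\end{cases} \tag{16}$$

Take orthonormal vectors $e_0,\dots,e_{N+1}$ orthogonal to all the $h_i$, and let $E$ be the span of both families. For $0\le k\le N$ define

$$\xi_k=-\sum_{m<k}h_{\pi(m)},\qquad z_k=e_k+\xi_k,\qquad g_k=e_k-e_{k+1}+h_{\pi(k)},\qquad p_k=z_k-\frac{g_k}4.$$

Then $\|g_k\|\le2$, and $z_{k+1}=z_k-g_k$ for $k<N$. We claim that

$$\langle g_k,p_j-p_k\rangle\le\nu_j-\nu_k\qquad(0\le j,k\le N). \tag{17}$$

Let $j\ne k$, $i=\pi(j)$ and $l=\pi(k)$. The left hand side of Eq. (17) equals

$$\Big[\big\langle e_k-e_{k+1},\tfrac34e_j+\tfrac14e_{j+1}\big\rangle-\tfrac12\Big]+\tfrac14\langle h_l,h_l-h_i\rangle+\langle h_l,\xi_j-\xi_k\rangle.$$

The first term is at most $-1/4$ and the second is at most $1/16$. It suffices to bound the third by $\nu_j-\nu_k+3/16$.

If $j<k$, the third term is $\sum_{j\le m<k}\langle h_l,h_{\pi(m)}\rangle$. By Eq. (16), group $l$ contributes at most $1/8$, each group strictly between $i$ and $l$ contributes $-1/16$, and group $i$ contributes at most $0$ when $i<l$. The total is at most $(3+i-l)/16$, as required.

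If $j>k$, the third term is $-\sum_{k\le m<j}\langle h_l,h_{\pi(m)}\rangle$. By Eq. (16) it is at most $\sum_{m\ge1}4^{-m}/16=1/48$, while $\nu_j\ge\nu_k$. This proves Eq. (17).

Now let

$$Q(p)=\max\Big\{0,\ \max_{0\le k\le N}\big[\nu_k+\langle g_k,p-p_k\rangle\big]\Big\}.$$

By Eq. (17), $Q(p_k)=\nu_k$ and $g_k\in\partial Q(p_k)$. In particular $Q(p_0)=0$. For $k\ne0$ we have $\langle g_k,g_0\rangle\le1/8\le\|g_0\|^2$. Hence the affine function with index $0$ remains maximal on the ray $\{p_0+tg_0:t\ge0\}$, and $g_0$ is a subgradient of $Q$ along this ray.

Define $\Psi$ by Eq. (15). Then (i) holds, $\Psi\ge0=\Psi(p_0)$, and $\nabla\Psi(p_0+tg_0)=g_0$ for $t\ge1/4$. Moreover $\nabla\Psi(z_k)=g_k$ and $\Psi(z_N)\ge\nu_N=J/16$. The lemma follows by moving the origin to $p_0$. □

**Theorem 2.** *Let $\varphi$ be a modulus and $b$ a rate.*

(i) *If (5) holds, then $b$ is guaranteed for $\varphi$ and all nonincreasing admissible stepsizes.*

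(ii) *If (5) fails, then there exist a convex function $f:\ell^2\to\mathbb R$ with modulus $\varphi$ which attains its minimum, a point $x^0$ and nonincreasing admissible stepsizes such that, with $C=\ell^2$, $\limsup_{k\to\infty}\beta_k/b(s_k)=\infty$.*

(iii) *If $H$ is finite dimensional and the stepsizes are nonincreasing and admissible, then $\beta_k=o(1/s_k)$, whatever the modulus of $f$ is.*

**Proof.** (i) Take $l=1+\max W$. By Eq. (8) and monotonicity of the stepsizes, $\alpha_ls/5\le\sum_{k\in W}\alpha_k^2\le\gamma$. Thus

$$\alpha_k\le a:=5\gamma/s\qquad(k\ge l). \tag{18}$$

Write $q=q(s)$. By (5) and Proposition 1(i), there is a constant $K$ such that $\varphi(t)\le Kq+Kst$ for all $t\ge0$ and all large $s$. For large $n$ we have $2Ksa\le1/2$, and then

$$2\lambda_kd_k\varphi(d_k)-d_k^2\le2Kq\lambda_kd_k-\tfrac12d_k^2\le2K^2q^2\lambda_k^2\qquad(k\ge l).$$

Furthermore,

$$\sum_{k=l}^{n-1}\frac{\lambda_k^2}{T_k}\le\sum_{k=l}^{n-1}\lambda_k\min\Big\{1,\frac a{T_k}\Big\}\le\int_0^s\min\Big\{1,\frac at\Big\}\,dt=a\Big(1+\log\frac sa\Big).$$

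Substituting in Eq. (9) and using $q^2=sb(s)/\log s$, we obtain

$$\beta_n\le\frac{3\rho\gamma}s+5K^2\gamma\,\frac{1+2\log s-\log(5\gamma)}{\log s}\,b(s)=o(b(s)).$$

(ii) Let $S\to\infty$ along a sequence on which $\varphi(q(S)/S)/q(S)\to\infty$. Since $q(S)/S\to0$, the numerator tends to $0$. Hence $q(S)\to0$ along this sequence.

Stage $j$ will consist of $N_j$ steps of size $a_j$. Suppose that the earlier stages are defined, and let $\sigma_j$ be the sum of their stepsizes, with $\sigma_1=0$. Choose $S_j>S_{j-1}$, where $S_0=3$, so that $q_j=q(S_j)$ and $\kappa_j=2^jq_j$ satisfy

$$\varphi(q_j/S_j)\ge4^{j+1}q_j,\qquad2\kappa_j(1+\sigma_j)\le2^{-j}. \tag{19}$$

Put $a_j=2^{-j}/S_j$, and let $J_j$ be the least integer with $4^{J_j}\ge S_j/a_j$. Then $J_j\ge\log S_j$. Apply Lemma 3 with $J=J_j$, obtaining $E_j$, $\Psi_j$, $g_{0,j}$ and $N_j$. We have

$$S_j\le N_ja_j\le8S_j,\qquad N_ja_j^2\le2^{3-j}.$$

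The stepsizes are therefore nonincreasing and admissible.

On the Hilbert sum $\bigoplus_jE_j$, which is isometric to $\ell^2$, define

$$f(x)=\sum_{j\ge1}f_j(x_j),\qquad f_j(x_j)=a_j\kappa_j^2\,\Psi_j\Big(\frac{x_j}{a_j\kappa_j}\Big).$$

Since $f_j(0)=0$ and $\|\nabla f_j\|\le2\kappa_j\le2^{-j}$, the series defines a convex differentiable function with $f\ge0=f(0)$ and $\|\nabla f\|\le1$. Gradients of $f_j$ at points a distance $t$ apart differ by at most

$$4\min\{\kappa_j,t/a_j\}=2^{j+2}\min\{q_j,S_jt\}\le2^{-j}\varphi(t),$$

using Eq. (19) and Proposition 1(i) with $r=q_j/S_j$. Hence $f$ has modulus $\varphi$.

Let $x^0$ have components $x_j^0=\kappa_j(a_j/4+\sigma_j)g_{0,j}$. By Eq. (19), their norms are at most $2^{-j}$. Since $\eta_k=1$, the components evolve independently. In the variable $z=x_j/(a_j\kappa_j)$, a step of size $\alpha$ is a gradient step of size $\alpha/a_j$ for $\Psi_j$, and the initial value is $(1/4+\sigma_j/a_j)g_{0,j}$.

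By Lemma 3(ii), $z$ moves along a ray during the first $j-1$ stages, and equals $g_{0,j}/4$ exactly when stage $j$ begins. During stage $j$ it follows the sequence of Lemma 3(iii). For $n=N_1+\dots+N_j$ we have $s_n\ge S_j$, and so

$$\beta_n\ge\frac{a_j\kappa_j^2J_j}{16}=2^{j-4}\,\frac{J_j}{\log S_j}\,b(S_j)\ge2^{j-4}\,b(s_n).$$

(iii) Take $l$ and $a$ as in Eq. (18), and let $\epsilon=\rho a$. For $k\ge l$, Proposition 2 gives $\beta_{k+1}\le\beta_k+\epsilon$. The last term of Eq. (7) is at most $\lambda_k\epsilon$, so that

$$\|x^{k+1}-z\|\le\|x^k-z\|\qquad\text{if }z\in C\text{ and }f(z)\le f(x^k)-\epsilon. \tag{20}$$

By Proposition 3 there is $p\in(l,n]$ with $\beta_p\le3\rho\gamma/s$. Cover the unit sphere of $H$ by $M$ sets of diameter at most $1/2$. It suffices to prove that $\beta_n\le\beta_p+4M\epsilon$, because then $s\beta_n\le(3+20M)\rho\gamma\to0$.

Suppose the contrary. For $0\le i\le2M$, let $k_i$ be the last index in $[p,n]$ with $\beta_{k_i}\le\beta_p+2i\epsilon$. Then $k_i<n$, and $\beta_k>\beta_p+(2i-1)\epsilon$ for all $k\in[k_i,n]$. In particular the $k_i$ increase strictly. By Eq. (20), for $i<j$ the distance $\|x^k-x^{k_i}\|$ is nonincreasing in $k$ on $[k_j,n]$. The nonzero vectors $u_i=x^{k_i}-x^n$ therefore satisfy

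$$2\langle u_i,u_j\rangle\le\|u_j\|^2\quad(i<j),\qquad\|u_m-u_i\|\le\|u_j-u_i\|\quad(i<j<m). \tag{21}$$

Three of their directions, with indices $i<j<m$, lie in the same set of the covering. Their pairwise inner products are then at least $7/8$. The first inequality in Eq. (21) gives $\|u_j\|\ge\frac74\|u_i\|$ and $\|u_m\|\ge\frac74\|u_j\|$. Consequently

$$\|u_m-u_i\|\ge\Big(\frac74-\frac47\Big)\|u_j\|>\|u_j\|,$$

$$\|u_j-u_i\|^2\le\|u_j\|^2+\|u_i\|^2-\frac74\|u_i\|\|u_j\|<\|u_j\|^2.$$

This contradicts the second inequality in Eq. (21). □

**Corollary 2.** *Consider the class of nonincreasing admissible stepsizes.*

(i) *The rate $1/s$ is guaranteed for $\varphi$ if and only if $\varphi(t)=O(1/\sqrt{\log(1/t)})$ as $t\to0$.*

(ii) *A rate $b$ is guaranteed for every modulus if and only if $\liminf_{s\to\infty}s\,b(s)/\log s>0$.*

(iii) *For every modulus violating the condition in (i), estimate (3) fails for some unconstrained problem in $\ell^2$ and some stepsizes in this class.*

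**Proof.** (i) For $b(s)=1/s$ we have $q(s)=1/\sqrt{\log s}$. The numbers $t=q(s)/s$ fill a right neighborhood of $0$, and $\log(1/t)/\log s\to1$. So (5) is the stated condition.

(ii) If $\liminf q(s)>0$, then (5) holds because $\varphi(q(s)/s)\to0$. Otherwise choose $S_j\to\infty$ such that $q_j=q(S_j)$ satisfies $\sum_j\sqrt{q_j}<\infty$. Then (5) fails for the modulus

$$\varphi(t)=t+\sum_j\sqrt{q_j}\,\min\{1,S_jt/q_j\}.$$

(iii) Recall that $\{\ell_k\}$ lists all indices $j$ with $\beta_j\le1/s_j$, as in the proof of [1, Theorem 2]. For $\ell_k<i<\ell_{k+1}$ we thus have

$$1-\frac{s_{\ell_k}}{s_i}=\sum_{\ell_k<j\le i}\frac{\alpha_j}{s_i}\le\sum_{j>\ell_k}\alpha_j\beta_j,$$

and the right hand side tends to $0$ by Proposition 2. Also $s_n\alpha_n\to0$ by Eq. (18). Hence Eq. (3) would give

$$s_i\beta_i\le\frac{s_i}{s_{\ell_k}}\big(1+s_{\ell_k}\alpha_{\ell_k}\varphi(\alpha_{\ell_k})\big)=1+o(1),$$

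and so $\limsup_is_i\beta_i\le1$. In the example of Theorem 2(ii) with $b(s)=1/s$, this upper limit is infinite. □
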